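# A Classification of Regret Trade-offs in Fair Multi-agent Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair multi-agent multi-armed bandits have been studied one notion of welfare or fairness at a time. We treat all convex notions together. A problem consists of finitely many regrets, each built from a convex cost per round and a convex cost of the average policy. Costs may be negative, so a deficit can be repaid before the horizon $T$.

We determine, up to a factor $T^{o(1)}$, which regret bounds can hold simultaneously. A target is achievable exactly when it is not ruled out by a certain finite tree of instances, which we call an obstruction. Obstructions of bounded size do not suffice, even with four arms.

Our main theorem concerns problems described by polynomial inequalities. Their achievable regret exponents always form a finite union of rational polytopes, which can be computed. Conversely, every nonempty upward closed set of this kind occurs. As an illustration, we compute the welfare–fairness frontier for minimum reward guarantees.

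## 1 Introduction

A learner in a stochastic multi-armed bandit problem pulls one of $m$ arms in each of $T$ rounds and is compared with the best arm. In the multi-agent version (MA-MAB) of Hossain et al. [13], every pull rewards $n$ agents, who may disagree about which arm is best. A city that funds one project a month for several neighbourhoods is a typical example. The learner is then judged by several regrets, some for welfare and some for fairness.

Manupriya et al. [16] study one such pair. They maximize social welfare while promising each agent a fraction of the reward of her favourite arm, and obtain welfare regret $\tilde O(T^{1/2})$ with fairness regret $\tilde O(T^{3/4})$. They ask whether the second bound can be improved, and for lower bounds on both regrets at once. The same question returns with every notion of fairness: *given a list of welfare and fairness requirements, which regret rates can be achieved together?*

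We answer this question for convex requirements. The main difficulty is that many regrets are settled only at the horizon. Welfare regret can be negative in a round, and a guarantee on cumulative reward can be violated early and restored late. The learner can therefore pay for exploration by running a deficit. But it can repay only if it later learns enough about the instance, and that may take further exploration.

### 1.1 Related Work

Regret bounds are known for many individual objectives. These include Nash welfare [13, 19], merit-based exposure [18], guaranteed revenue [6], the Gini index [7], and concave rewards with long-run constraints [1]. The exponents vary: the geometric mean of the agents' utilities has exponent $(n-1)/n$ [19].

For a single regret, finite partial monitoring games have exponent $0$, $1/2$, $2/3$ or $1$ [5, 14]. The decision-estimation coefficient [10] gives general bounds, with gaps when rewards are hidden [9].

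Lattimore [15] comes nearest to our aim. He shows that a one-round information ratio, over priors of bounded support, determines the regret exponent of partial monitoring games with finitely many actions. His lower bound stops the learner once it has gathered a fixed amount of information, and we use that device at every node of a tree. Section 3 shows that a bounded number of instances cannot suffice in our setting. To our knowledge, no classification was known for several simultaneous regrets or for long-run constraints.

Our classification uses quantifier elimination for real closed valued fields [8]. It is known that semialgebraic sets look polyhedral on a logarithmic scale [3]. The new step is to handle a recursion of unbounded depth. For this we borrow the notion of a spanned box from bootstrap percolation [2], and the principle that definable sets are homogeneous away from lower-dimensional sets from stratification theory [11].

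### 1.2 Main Results and Organization of the Paper

Section 2 defines the problem and its obstructions, and Section 3 works through an example. Sections 4 and 5 give matching upper and lower bounds. Section 6 proves the classification, and Section 7 returns to the problem of [16]. Table 1 lists the results.

| Result | Scope | Conclusion |
|---|---|---|
| Theorem 1 | Convex problems | Without an obstruction at scale $H$, the target is met at horizon $H^{1+o(1)}$. |
| Theorem 2 | Convex problems | With an obstruction of bounded height, it is missed at a horizon $\Omega(H)$. |
| Theorem 3 | Convex semialgebraic problems | The possible exponent regions are exactly the nonempty upward closed finite unions of rational polytopes. They are computable. |
| Theorem 4 | Minimum reward guarantees | The frontier is explicit, and $(1/2,3/4)$ lies on it. |

*Table 1: Summary of results.*

## 2 Setting and Preliminaries

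An instance is a matrix $A$ of mean rewards from a known nonempty set $\Theta\subseteq[0,1]^{n\times m}$. The horizon $T$ is known. In round $t$ the learner chooses a policy $\pi^t\in\Delta_m$, pulls an arm $j\sim\pi^t$, and sees a fresh reward vector whose mean is column $j$ of $A$.

We consider two reward models, each with a map $\psi$.

- For $\sigma$-sub-Gaussian rewards, $\psi(p)=p/(\sqrt8\,\sigma)$.
- For rewards in $[0,1]$, $\psi(p)=(\sqrt p,\sqrt{1-p})/\sqrt2$.

Our lower bounds use Gaussian and Bernoulli rewards respectively, independent across agents. Define
$$d_j(A,A')=\sum_{i=1}^n\|\psi(A_{ij})-\psi(A'_{ij})\|^2,\qquad w_j(S)=\min\Big\{1,\ \sup_{A,A'\in S}d_j(A,A')\Big\}.$$
The width $w_j(S)$ measures how much one pull of arm $j$ can reveal about a set $S$ of instances.

**Lemma 1.**

(a) For independent Gaussian or Bernoulli rewards, the laws $P,P'$ of one pull of arm $j$ under $A,A'$ have affinity $\int\sqrt{dP\,dP'}\ge1-d_j(A,A')$.

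(b) The empirical mean $\hat A$ of $s$ pulls of arm $j$ satisfies $\mathbb P(s\,d_j(\hat A,A)>y)\le2ne^{-2y/n}$.

**Definition 1 (Regrets).** A *problem* consists of $\Theta$ and costs $\ell_k,f_k:\Theta\times\Delta_m\to[-L,L]$, $k\in[K]$, that are convex and continuous in the policy. Its regrets are
$$\mathcal R_k(T)=\sum_{t=1}^T\ell_k(A,\pi^t)+T f_k\Big(A,\frac1T\sum_{t=1}^T\pi^t\Big).$$
The problem is *semialgebraic* if $\Theta$ and the graphs of the costs are Boolean combinations of polynomial inequalities.

By Tarski's theorem, semialgebraic costs may involve maxima and optimal values of polynomial programs. So both regrets of [16] are covered. So are geometric-mean, max-min and Gini welfare, measured per round or on cumulative expected rewards, and long-run linear constraints.

**Definition 2 (Exponent region).** The region $\mathcal E$ consists of all $a\in[0,1]^K$ with the following property. For every $\eta>0$ and all large $T$, some algorithm has $\mathbb E|\mathcal R_k(T)|_+\le T^{a_k+\eta}$ for all $k$ and all instances.

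Here $|y|_+=\max\{y,0\}$. Rounds within a run may cancel each other, but different runs may not. The set $\mathcal E$ is closed, is upward closed in $[0,1]^K$, and contains $\mathbf 1$.

### 2.1 Cascades and Obstructions

Write $|x|=\sum_jx_j$ and $D=\{x\in\mathbb R^m_+:|x|\le1\}$. Extend the costs to $\mathbb R_+^m$ by positive homogeneity. They are then convex, continuous and subadditive.

Fix a target $\varepsilon\in\mathbb R^K_+$ for the regrets per round. The two-part plans that meet it on $A$ form the compact convex set
$$\mathcal P_\varepsilon(A)=\{(x,y)\in D^2:\ |x+y|=1,\ \ \ell_k(A,x)+\ell_k(A,y)+f_k(A,x+y)\le\varepsilon_k\ \ \forall k\}.$$
Let $X_\varepsilon(S)$ be the set of $x\in D$ for which a single $y\in D$ gives $(x,y)\in\mathcal P_\varepsilon(A)$ for all $A\in S$. These are the openings that can be repaid by a learner who will only ever know that $A\in S$. The set $X_\varepsilon(S)$ is compact and convex, and it shrinks as $S$ grows. We often omit $\varepsilon$.

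**Definition 3 (Obstruction).** Consider a rooted tree of finite height whose nodes $v$ carry nonempty labels $S_v\subseteq\Theta$. Let $U_v$ be the union of the labels in the subtree of $v$. The tree is a *cascade at $(H,\varepsilon)$* if every node satisfies
$$H\,x_j\,w_j(U_v)<1\quad\text{for all } j\in[m]\text{ and all }x\in D\cap\bigcap_{u\text{ child of }v}X_\varepsilon(S_u).\tag{1}$$
It is an *obstruction* if also $X_\varepsilon(S_{\rm root})=\emptyset$.

Informally, a learner that cannot separate the instances within any child must keep to openings that all the children can repay. By (1), those openings do not separate the instances of the parent either. An obstruction remains one if $H$ or $\varepsilon$ is decreased.

Labels and branching may be infinite, but Helly's theorem makes them finite. Put $N=m(m+1)^2$.

**Lemma 2 (Pruning).** Every obstruction can be pruned to one in which the root label has at most $N$ instances, and the labels of the children of any node have total size at most $N$.

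The next test is a convenient sufficient condition.

**Lemma 3.** Suppose that for every finite $S\subseteq\Theta$ some $\pi\in\Delta_m$ satisfies
$$(\ell_k+f_k)(A,\pi)\le\varepsilon_k\big(1+H\langle\pi,w(S)\rangle\big)\qquad\text{for all }A\in S,\ k\in[K].$$
Then there is no obstruction at $(H,2(m+1)\varepsilon)$.

Lemmas 1–3 are proved in Appendix A.

## 3 Warmup: Four Arms Case

Take one agent, sub-Gaussian rewards with $8\sigma^2=1$, and means $(\theta,\theta,0,0)$ with $\theta\in[1/4,3/4]$. Within each pair of arms, the long-run exposure should be split in the ratio $\theta:1-\theta$. Thus $\ell_1=\ell_2=0$ and
$$f_1=|\pi_1-\theta(\pi_1+\pi_2)|,\qquad f_2=|\pi_3-\theta(\pi_3+\pi_4)|.$$

**Proposition 1.**

1. The exponent region is $\{a_1\ge1/2\}\cup\{a_1+a_2\ge1\}$.
2. On any subclass of $s$ instances, even one chosen depending on $T$, regrets $T^{o(1)}$ and $T^{1-2^{1-s}+o(1)}$ are achievable together.

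On the full class, $a_1=0$ forces $a_2=1$. By part 2, no argument with a bounded number of instances can prove this.

The reason is a feedback loop. If the learner ends with uncertainty $\rho$ about $\theta$, a regret budget $R$ lets it use the first pair only about $R/\rho$ times. Its uncertainty is then at least about $\sqrt{\rho/R}$. Each level of a cascade applies this map once, and the true limit is the fixed point $\rho=1/R$. Appendix A gives the proof, using the results of the next two sections.

## 4 The Proposed Algorithm and Analysis

Fix $H>1$, a target $\varepsilon$, an integer $q\ge1$ and $\delta\in(0,1)$. Put
$$\kappa=H^{1/q},\qquad Q=m(q+1),\qquad \beta=n\log(3nQ/\delta),\qquad b=\lfloor T/Q\rfloor-1.$$

A *state* is a pair $(S,h)$ with $\emptyset\ne S\subseteq\Theta$, $h\in\{0,\dots,q+1\}^m$ and $w_j(S)\le\kappa^{-h_j}$ for all $j$. If $h_j\le q$, its *$j$-successors* are the states $(S',h+e_j)$ with $S'\subseteq S$.

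We assign each state a set $Y(S,h)$ of openings, by backward induction on $|h|$.

- Suppose that for some $j$ with $h_j\le q$, the intersection of $Y$ over all $j$-successors contains an $x$ with $Hx_j\ge\kappa^{h_j}$. Then the state is *exploring*. Fix one such pair $(j,x)$, and let $Y(S,h)$ be that intersection.
- Otherwise the state is *final*, and $Y(S,h)=X(S)$.

**Algorithm 1: Explore-Then-Repay**

1. Start from $(S,h)=(\Theta,0)$.
2. While the state is exploring, with pair $(j,x)$:
   - Play $x/|x|$ for $\lceil b|x|\rceil$ rounds, and compute the empirical mean $\hat A$ of arm $j$ in these rounds.
   - Keep the instances $A'\in S$ with $d_j(\hat A,A')\le\kappa^{-h_j-1}/4$, then increase $h_j$ by one. If arm $j$ was not pulled or no instance remains, play arbitrarily to the end.
3. For each opening $x$ used in step 2, find $y$ with $(x,y)\in\bigcap_{A'\in S}\mathcal P(A')$. Play $y/|y|$ for $\lceil b|y|\rceil$ rounds.
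4. In the remaining rounds play $x+y$, for any $(x,y)$ in that intersection.

The next lemma shows that steps 3 and 4 can be carried out.

**Lemma 4.** Every opening used in step 2 lies in $X(S)$ for the final state $(S,h)$ that is reached. If there is no obstruction of height at most $Q$ at $(H,\varepsilon)$, then every final state has $X(S)\ne\emptyset$.

*Proof.* Each opening lies in the set $Y$ of its own state, and $Y$ only grows along a run. This gives the first claim.

By induction, each $Y(S,h)$ is an intersection of sets $X(S')$ over final states $(S',h')$ with $S'\subseteq S$ and $h'\ge h$. Given a final state $(S,h)$, build a tree with root label $S$. Its children are all final states $(S',h')$ with $S'\subseteq S$, $h'\ge h$ and $h'\ne h$, and we continue recursively. The height is at most $Q$.

Let $x\in D$ lie in $X(S')$ for every child. If $h_j\le q$, then $x$ lies in $Y$ of every $j$-successor. Since the state is final, $Hx_j<\kappa^{h_j}$. If $h_j=q+1$, the same inequality holds because $x_j\le1$. Hence $Hx_jw_j(S)<1$.

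The same argument applies at every node, so the tree is a cascade. It would be an obstruction if $X(S)$ were empty. ∎

**Theorem 1.** Suppose there is no obstruction of height at most $Q$ at $(H,\varepsilon)$, and $T\ge10Q\beta H^{1+1/q}$. Then on every instance, with probability at least $1-\delta$, Algorithm 1 has
$$\mathcal R_k(T)\le T\varepsilon_k+2LQ\qquad\text{for all }k.$$

The proof, in Appendix B, shows that the true instance survives step 2. Each opening together with its repayment then meets the target.

## 5 Regret Lower Bounds

**Theorem 2.** Suppose there is an obstruction of height at most $q$ at $(H,\varepsilon)$. For every algorithm with horizon $T$, some instance satisfies
$$\mathbb P\big(\mathcal R_k(T)>T\varepsilon_k\text{ for some }k\big)\ \ge\ (m+1)^{-3(q+1)}-2\sqrt{2mT/H}.$$

The proof, also in Appendix B, works from the leaves to the root. At each node it shows that a successful algorithm rarely gathers enough information to separate $U_v$.

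Call $a\in\mathbb R^K$ *obstructed* if obstructions of some fixed height exist at $(H,(H^{a_k-1})_k)$ for arbitrarily large $H$.

**Corollary 1.** A vector $a\in[0,1]^K$ lies in $\mathcal E$ if and only if $a+\eta\mathbf 1$ is unobstructed for every $\eta>0$.

*Proof.* If $a+\eta\mathbf1$ is obstructed, apply Theorem 2 with $T=\lfloor cH\rfloor$ for a small constant $c$. For infinitely many $T$, every algorithm has $\mathbb E|\mathcal R_k|_+=\Omega(T^{a_k+\eta})$ for some $k$ and some instance.

If it is unobstructed, apply Theorem 1 with $T=H^{1+2/q}$ and $\delta=1/T$. This gives $\mathbb E|\mathcal R_k|_+=O(T^{a_k+\eta+2/q})$, where $q$ is arbitrary. ∎

## 6 Classification of Regret Trade-offs

**Theorem 3.** A set $\mathcal E\subseteq[0,1]^K$ is the exponent region of a semialgebraic problem if and only if it is nonempty, upward closed, and a finite union of polytopes with rational vertices. If the problem has algebraic coefficients, the polytopes can be computed from its description.

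For one regret, $\mathcal E=[\alpha,1]$ with $\alpha$ rational. When $\alpha>0$, the proof shows that the minimax regret is $T^{\alpha+o(1)}$.

The existence of an obstruction of a given height is a semialgebraic condition. By Section 3, however, we need all heights, and an infinite union of polyhedra need not be polyhedral. We show that a single formula over a valued field captures all heights.

### 6.1 A Field of Growth Rates

Let $\mathbb F$ be the real closure of the field generated over $\mathbb R$ by the functions $H\mapsto H^a$, $a\in\mathbb R$. Its elements can be taken to be germs of functions at $+\infty$ [17]. Each nonzero element is asymptotic to some $cH^a$, and we call $a$ its *degree*. Put $\deg0=-\infty$.

By Tarski's theorem, a semialgebraic statement about germs holds for all large $H$ if it is true in $\mathbb F$, and fails for all large $H$ otherwise. In particular, finite cascades make sense over $\mathbb F$.

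Let $F\subset\mathbb R$ be a countable real closed field containing the coefficients of the problem. A *formula* is a first-order expression in $+,\times,<$ and $\deg$, with constants in $F$. Its variables range over the field and over the group $G$ of degrees. For a subfield $E$, write $z\equiv_Ez'$ if every polynomial over $E$ has the same sign and the same degree at $z$ and $z'$.

We use the following standard consequences of [8], derived in Appendix C.

**Lemma 5.** In $\mathbb F$ and its elementary extensions:

(a) If $E\supseteq F$ and $z\equiv_Ez'$, then $z$ and $z'$ satisfy the same formulas with parameters in $E\cup G$.

(b) A subset of $G^s$ defined by a formula is a Boolean combination of homogeneous linear inequalities with integer coefficients.

(c) If $F$ is the field of real algebraic numbers, the truth of sentences is decidable.

### 6.2 Spanned Boxes

Identify an instance with its entrywise image under $\psi$. It is then a point with $d$ coordinates in $m$ blocks, and $d_j$ is the squared Euclidean distance in block $j$. The *box* with centre $z\in\mathbb F^d$ and radii $r\in G^m$ is
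$$B(z,r)=\{y:\ \deg(y_l-z_l)\le r_j\text{ for every }j\text{ and every coordinate }l\text{ in block }j\}.$$
Every point of a box is a centre. If two boxes meet, the smallest box containing both, their *join*, has the coordinatewise maximum of their radii.

Fix $g=(\mu,\gamma)\in G\times G^K$, which stands for the degrees of $H$ and $\varepsilon$. We make three definitions.

- Finite sets $S_1,\dots,S_p\subseteq\Theta$ *block* arm $j$ at radius $r_j$ if, for some positive $\varepsilon$ of degree $\gamma$, every $x\in D\cap\bigcap_iX_\varepsilon(S_i)$ has $\mu+\deg x_j+2r_j\le0$.
- Boxes $B_1,\dots,B_N\subseteq B$ *generate* $B$ if there are sets $S_i\subseteq B_i\cap\Theta$ with $0\le|S_i|\le N$ such that, for each $j$, either $r_j(B)=r_j(B_i)$ for some $i$, or the $S_i$ block $j$ at $r_j(B)$.
- A *seed* is a box with all radii $-\mu/2$. A box is *spanned* if it is obtained from seeds by finitely many generation steps.

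Generation is expressed by a formula, and it has two immediate properties.

- **(G1)** Two boxes that meet generate their join, with repetitions allowed.
- **(G2)** If the $B_i$ generate $B$ and $B_i\subseteq B_i'$, then the $B_i'$ generate the join of $B,B_1',\dots,B_N'$.

Call a box *infeasible* if it contains a set $S$ of at most $N$ instances with $X_\varepsilon(S)=\emptyset$ for some positive $\varepsilon$ of degree $\gamma$. Let $\mathcal O$ be the set of $a\in\mathbb R^K$ such that some spanned box is infeasible when $g=(1,a-\mathbf1)$.

**Lemma 6.** If $a$ is obstructed, then $a\in\mathcal O$. If $a\in\mathcal O$, then $a-\eta\mathbf 1$ is obstructed for every $\eta>0$, with obstructions for all large $H$.

Now let $\mathbb F^*$ be an $\aleph_1$-saturated elementary extension of the valued field $\mathbb F$. This means that countably many formulas with parameters have a common solution whenever every finite subfamily does.

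**Lemma 7.** Let $Z$ be semialgebraic over $F$, of dimension at most $e$. Let $B$ be a box over $\mathbb F^*$ that meets no $F$-semialgebraic set of dimension less than $e$. Then $Z\cap B$ meets only finitely many classes of $\equiv_F$.

Both lemmas are proved in Appendix C. Lemma 7 lets us replace the recursion inside a box by a fixed-point problem in finitely many real unknowns.

**Lemma 8.** There is a formula in $(g,z,r)$ that holds in $\mathbb F$ exactly when $B(z,r)$ is spanned. For algebraic coefficients it can be computed.

*Proof.* We prove the following for $e=d,d-1,\dots,-1$:

> There are an $F$-semialgebraic set $Z$ of dimension at most $e$ and a formula $\phi$ such that, in $\mathbb F$, a box $B$ disjoint from $Z$ is spanned if and only if $\phi(g,B)$.

For $e=d$, take $Z$ to be the whole space. For $e=-1$, the set $Z$ is empty and the statement is the lemma. Assume it for some $e\ge0$.

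*Regular boxes.* For a finite list of polynomials over $F$, let $\chi(z)$ record their signs and degrees at $z$. Suppose $\chi$ takes exactly $M$ values $c_1,\dots,c_M$ on $Z\cap B^0$, for a box $B^0$. Let $u=(u_1,\dots,u_M)$, where each $u_i\subseteq G^m$ is a product of half-lines $(-\infty,t)$ or $(-\infty,t]$. Let $\mathcal N_u$ consist of two kinds of sub-boxes of $B^0$:

- those that miss $Z$ and satisfy $\phi$;
- those of the form $B(z,r)$ with $z\in Z$, $\chi(z)=c_i$ and $r\in u_i$.

Call $B^0$ *$(\chi,M)$-regular* if, for all $g,u,r$, the statement
$$B(z,r)\text{ is generated by members of }\mathcal N_u\tag{2}$$
depends on $z\in Z\cap B^0$ only through $\chi(z)$. For fixed $\chi$ and $M$, regularity is expressed by a formula.

*Boxes that avoid a smaller set are regular.* Let $B^0$ be a box over $\mathbb F^*$ as in Lemma 7. Choose $\chi$ to distinguish the finitely many classes in $Z\cap B^0$. Since $z$ is a centre of $B^0$, statement (2) is a formula in $z$ whose other parameters all lie in $G$. By Lemma 5(a), $B^0$ is regular.

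So every box over $\mathbb F^*$ is regular for some $(\chi,M)$ or meets some $F$-semialgebraic set of dimension less than $e$. These are countably many formulas, so by saturation finitely many cover all boxes. We obtain a finite list of pairs $(\chi,M)$ and one set $Z'$ of dimension less than $e$, such that every box missing $Z'$ is regular for a listed pair.

This last assertion is a sentence, so it also holds in $\mathbb F$. For algebraic coefficients, Lemma 5(c) lets us find the list and $Z'$ by enumeration.

*Deciding a regular box.* Work in $\mathbb F$, where $G=\mathbb R$, and let $B^0$ be regular. Call $\mathcal N_u$ *closed* if it contains every seed inside $B^0$ and every sub-box of $B^0$ generated by its members. We claim that
$$B^0\text{ is spanned}\iff B^0\in\mathcal N_u\text{ for every }u\text{ with }\mathcal N_u\text{ closed}.\tag{3}$$
The forward implication holds because a derivation of $B^0$ uses only sub-boxes of $B^0$.

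For the converse, call a box *covered* if it lies in a spanned sub-box of $B^0$. Let $u_i$ be the set of $r$ such that $B(z,r)$ is covered for all $z\in Z\cap B^0$ with $\chi(z)=c_i$. We may assume that all radii of $B^0$ are at least $-\mu/2$. Other boxes are never spanned, and we exclude them directly in the formula.

The set $u_i$ is then nonempty, bounded above and downward closed. By (G1) it is closed under coordinatewise maxima. So it is the product of its projections, and these are half-lines because $G=\mathbb R$.

Every member of $\mathcal N_u$ is covered, and $\mathcal N_u$ contains the seeds inside $B^0$. Let $B\subseteq B^0$ be generated by members of $\mathcal N_u$.

- If $B$ misses $Z$, so do its generators. They are spanned, so $B$ is spanned and belongs to $\mathcal N_u$.
- Otherwise $B=B(z,r)$ with $z\in Z$ and $\chi(z)=c_i$. By regularity, (2) holds for every $z'\in Z\cap B^0$ with $\chi(z')=c_i$. By (G2), each $B(z',r)$ is covered. Hence $r\in u_i$ and $B\in\mathcal N_u$.

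Thus $\mathcal N_u$ is closed. If it contains $B^0$, then $B^0$ is covered and hence spanned. This proves (3).

The right side of (3) is a formula. Combining these formulas over the finite list gives the statement for $e-1$, with $Z'$ in place of $Z$. ∎

*Proof of Theorem 3.* By Lemmas 8 and 5(b), $\mathcal O$ is a Boolean combination of rational linear inequalities. By Corollary 1 and Lemma 6,
$$\mathcal E=\{a\in[0,1]^K:\ a+\eta\mathbf1\notin\mathcal O\text{ for all }\eta>0\}.$$
Fourier–Motzkin elimination shows that $\mathcal E$ is also such a combination. Being compact, it is a finite union of rational polytopes.

To compute it, enumerate Boolean combinations of integer linear inequalities in $g$. Test each against the formula "some spanned box is infeasible" by Lemma 5(c), until an equivalent one is found. Then set $g=(1,a-\mathbf 1)$ and eliminate $\eta$ as above.

The construction for the converse is in Appendix C. ∎

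## 7 Application to Minimum Reward Guarantees

Let $A_i$ be row $i$ of $A$ and $A_i^\star=\max_jA_{ij}$. In [16], a policy is fair if $A_i\pi\ge C_iA_i^\star$ for all $i$. Let $\mathrm{OPT}(A)$ be the largest welfare of a fair policy. The welfare and fairness regrets have $f_1=f_2=0$ and
$$\ell_1=\mathrm{OPT}(A)-\sum_iA_i\pi,\qquad \ell_2=\sum_i|C_iA_i^\star-A_i\pi|_+.$$

**Theorem 4.** Let $\Theta=[0,1]^{n\times m}$ with rewards in $[0,1]$, where $n\ge2$, $m\ge3$ and $0<C_i<1/m$. Then
$$\mathcal E=\{a\in[0,1]^2:\ a_1\ge\tfrac12,\ \ a_1+a_2+\max(a_1,a_2)\ge2\}.$$

So the exponents $(1/2,3/4)$ of [16] are Pareto optimal, and the best common exponent is $2/3$. The frontier bends at $(2/3,2/3)$ and ends at $(1,0)$. The proof, in Appendix D, needs only a two-node obstruction and Lemma 3.

## 8 Discussion and Future Work

For convex semialgebraic requirements, finding the optimal regret exponents is a finite computation, and Theorem 3 lists every possible answer.

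The statistical arguments use the reward model only through Lemma 1. That lemma, with the second choice of $\psi$, also holds when each column of $A$ is a probability vector and a pull reveals one symbol drawn from it. The characterization and the rationality result therefore extend to constrained episodic MDPs of fixed size with finitely many reward values. There the arms are deterministic policies and the symbols are trajectories.

The results have limits. They are tight up to $T^{o(1)}$ and do not give the best dependence on $n$ and $m$. We make no efficiency claim for Algorithm 1 or for the decision procedure. Non-convex costs remain open, as do signed regrets that are bounded only in expectation, where different runs may cancel.

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** (a) The affinity is $e^{-d_j}$ for Gaussian rewards and $\prod_i(1-\|\psi(A_{ij})-\psi(A'_{ij})\|^2)$ for Bernoulli rewards.

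(b) Take a union bound over the agents. In the first model use the sub-Gaussian tail bound. In the second use $\mathbb P(s\,\mathrm{kl}(\hat p,p)>y)\le2e^{-y}$ [12] and $\mathrm{kl}(\hat p,p)\ge2\|\psi(\hat p)-\psi(p)\|^2$. ∎

**Proof of Lemma 2.** Helly's theorem says that if compact convex sets in $\mathbb R^s$ have empty intersection, then at most $s+1$ of them already do. Applied to the sets $\mathcal P(A)$, it reduces the root label to at most $2m+1\le N$ instances.

Now go down the tree. For a node $v$ and an arm $j$, let $D_j=\{x\in D:Hx_jw_j(U_v)\ge1\}$. By (1) and Helly's theorem, there are $p\le m+1$ children $u_i$ with $D_j\cap\bigcap_iX(S_{u_i})=\emptyset$. So the sets
$$\{(x,y_1,\dots,y_p)\in D_j\times D^p:\ (x,y_i)\in\mathcal P(A)\},\qquad i\in[p],\ A\in S_{u_i},$$
have no common point. They lie in dimension at most $m(m+2)$, so at most $(m+1)^2$ pairs $(i,A)$ suffice.

Keep in the children's labels only the instances selected for some $j$. Delete any child whose label becomes empty, together with its subtree. Condition (1) still holds at $v$, and further pruning only decreases $w_j(U_v)$. ∎

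**Proof of Lemma 3.** Suppose there is an obstruction, and make it finite by Lemma 2. Let $\pi^v$ be the policy given for $U_v$. We show from the leaves upward that $H\pi^v_jw_j(U_v)<1$ for all $j$. This implies $(\ell_k+f_k)(A,\pi^v)\le(m+1)\varepsilon_k$ on $U_v$.

If the claim fails at $v$, choose $\lambda\le1$ so that $x=\lambda\pi^v$ has $\max_jHx_jw_j(U_v)=1$. Then $(\ell_k+f_k)(A,x)\le(m+1)\varepsilon_k$ on $U_v$. For each child $u$, the completion $y=(1-\lambda)\pi^u$ shows that $x\in X_{2(m+1)\varepsilon}(S_u)$. This contradicts (1).

At the root, the plan $(0,\pi^{\rm root})$ now contradicts the emptiness of $X(S_{\rm root})$. ∎

**Proof of Proposition 1.** A set of diameter $\rho$ has $w=(\rho^2,\rho^2,0,0)$.

*Part 1.* Put $\varepsilon_k=H^{a_k-1}$ and $R=H^{a_1}$. Let $a$ lie in the stated region, let $S$ have diameter $\rho$, and pick $\theta'\in S$. If $a_1\ge1/2$ or $\rho\ge1/R$, then $\rho\le R(1/H+\rho^2)$, so $(\theta',1-\theta',0,0)$ passes the test of Lemma 3. Otherwise $\rho<1/R\le\varepsilon_2$, and $(0,0,\theta',1-\theta')$ passes. Corollary 1 gives $a\in\mathcal E$.

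Now let $a_1<1/2$ and $a_1+a_2<1$. Take a path with leaf $0$, root $q$ and labels $S_i=\{\frac12,\frac12+\rho_i\}$, where
$$\rho_i=(R/\sqrt H)^{2^{-i}}/(4R).$$
These numbers increase, $H\rho_0^2<1$, and $\rho_{i+1}^2=\rho_i/(4R)$. Any plan common to $S_i$, with $\pi=x+y$, satisfies
$$(\pi_1+\pi_2)\rho_i\le2\varepsilon_1,\qquad(\pi_3+\pi_4)\rho_i\le2\varepsilon_2.$$
The first inequality gives $Hx_j\rho_{i+1}^2\le1/2$ for $j=1,2$, which is (1). For a large fixed $q$ and all large $H$, we have $\rho_q>2\varepsilon_1+2\varepsilon_2$, so $X(S_q)=\emptyset$. The same applies to $a+\eta\mathbf1$ for small $\eta$, so $a\notin\mathcal E$.

*Part 2.* Redefine $\rho_i=4H^{-2^{1-i}}$ and put $\varepsilon=(1/H,\rho_s)$. We show by induction on height that every node of a cascade has $\operatorname{diam}U_v\le\rho_i$, where $i=|U_v|$. This is clear if $i=1$ or if some child has $U_u=U_v$.

Otherwise every child has diameter at most $\rho_{i-1}$. Put $\lambda=1/(H\rho_{i-1})\le1$. For any child $u$ and $\theta'\in S_u$, the policy
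$$\big(\lambda\theta',\ \lambda(1-\theta'),\ (1-\lambda)\theta',\ (1-\lambda)(1-\theta')\big)$$
meets the target on $S_u$. Hence $(\lambda/4,0,0,0)\in X(S_u)$, and (1) gives $\operatorname{diam}U_v\le2\sqrt{\rho_{i-1}}=\rho_i$.

The root therefore has diameter at most $\varepsilon_2$, and the policy with $\lambda=0$ meets the target on it. So there is no obstruction, and Theorem 1 applies. ∎

## B Proofs of the Upper and Lower Bounds

**Proof of Theorem 1.** Step 2 has at most $Q$ phases. An opening and its repayment take at most $b+1$ rounds, so the schedule fits in $T$ rounds. The hypothesis on $T$ gives $b\ge8\beta\kappa H$.

In a phase with pair $(j,x)$, the number $s$ of pulls of arm $j$ is binomial with mean at least $bx_j\ge8\beta\kappa^{h_j+1}$. By Chernoff's bound and Lemma 1(b),
$$s\ge4\beta\kappa^{h_j+1}\qquad\text{and}\qquad s\,d_j(\hat A,A)\le\beta/2,$$
except with probability $e^{-\beta}+2ne^{-\beta/n}\le\delta/Q$. Then the true instance $A$ is kept.

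There is a factor of two to spare, so we may first round $\hat A$ to a nearby rational vector. Only countably many states are then reachable, and the algorithm is measurable.

Suppose $A$ is kept in every phase. By Lemma 4, the play splits into three kinds of pieces:

- plans $(bx,by)$ with $(x,y)\in\mathcal P(A)$, each costing at most $b\varepsilon_k$;
- rounds of step 4, each costing at most $\varepsilon_k$;
- rounding excess of total mass at most $Q$, costing at most $2LQ$.

Since $f_k$ is subadditive, $\mathcal R_k(T)$ is at most the sum of these costs. ∎

**Proof of Theorem 2.** Prune the obstruction by Lemma 2, and put $x^t=\frac1T\sum_{s\le t}\pi^s$. Let $W_A$ be the event that the policies played have $\mathcal R_k(T)\le T\varepsilon_k$ for all $k$ when evaluated on $A$. On $W_A$, subadditivity gives $(x^t,x^T-x^t)\in\mathcal P(A)$ for every $t$. Hence
$$x^t\in X(S)\text{ for all }t,\quad\text{on the event }\textstyle\bigcap_{A\in S}W_A.\tag{4}$$
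Let $\delta$ be the largest value of $\mathbb P_A(W_A^c)$ over the instances in the tree. Put $\zeta=\sqrt{2mT/H}$ and $\rho=\delta+2\zeta$. We may assume $\zeta<1$.

*Stopped histories are close.* For a node $v$, let $\tau_v$ be the first $t$ with $Hx^t_jw_j(U_v)\ge1$ for some $j$, or $\infty$ if there is none. The stopped history consists of the internal randomness and all observations before round $\tau_v$. It determines $x^{\tau_v}$ when $\tau_v<\infty$, and the whole play otherwise.

Let $A,A'\in U_v$. By Lemma 1(a), round $t$ has conditional affinity at least $1-\iota_t$, where $\iota_t=\langle\pi^t,w(U_v)\rangle$. On every path, the $\iota_t$ before $\tau_v$ sum to at most $mT/H$.

Backward induction shows that if at most $c\le1$ of this sum remains, the rest of the stopped history has affinity at least $1-c$. The inductive step is $(1-\iota)(1-c+\iota)\ge1-c$ for $0\le\iota\le c$. So the stopped histories under $A$ and $A'$ have affinity at least $1-mT/H$, and total variation distance at most $\zeta$.

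*Induction on the tree.* Put $p_v=\max_{A\in U_v}\mathbb P_A(\tau_v<\infty)$. For $A\in U_v$ and $A'\in S_v$,
$$\mathbb P_A(W_{A'}^c)\le\mathbb P_A(W_{A'}^c,\ \tau_v=\infty)+p_v\le\delta+\zeta+p_v.\tag{5}$$
For a child $u$ of $v$, consider the event $\{\tau_v<\infty,\ x^{\tau_v}\notin X(S_u)\}$. By (4) and (5), its probability under an instance of $U_u$ is at most $|S_u|(\delta+\zeta+p_u)$. The event is determined by the history stopped at $\tau_v$. So its probability under any instance of $U_v$ is at most $|S_u|(\rho+p_u)$.

By (1), these events cover $\{\tau_v<\infty\}$. Thus $p_v=0$ at a leaf, and $p_v\le N\max_u(\rho+p_u)$ elsewhere. It follows that $\rho+p_{\rm root}\le(N+1)^q\rho$.

Finally, $X(S_{\rm root})=\emptyset$, so by (4) the events $W_A$ for $A\in S_{\rm root}$ have empty intersection. By (5),
$$1\le N(\rho+p_{\rm root})\le(N+1)^{q+1}\rho\le(m+1)^{3(q+1)}(\delta+2\zeta).\qquad∎$$

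## C Proofs for Section 6

**Proof of Lemma 5.** The theory of real closed fields with a nontrivial convex valuation is complete and decidable. It eliminates quantifiers in the language of ordered rings with the relation $\deg x\le\deg y$ [8]. This gives (c). It also shows that an isomorphism of ordered valued subfields preserves all formulas.

Such an isomorphism extends to the real closures. An isomorphism of real closed subfields extends further by $c\mapsto c'$ whenever $c,c'>0$ have new degrees that lie in corresponding cuts. Indeed, the monomials of a polynomial in $c$ then have distinct degrees, so one monomial decides its sign and degree.

For (a), start from the degree-preserving isomorphism $E(z)\to E(z')$ and adjoin the parameters from $G$ one at a time in this way. For (b), start from the identity on $F$. The same procedure shows that tuples of degrees satisfying the same integer linear inequalities satisfy the same formulas. The compactness theorem then gives (b). ∎

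**Proof of Lemma 6.** Let $a$ be obstructed. By Lemma 2, the existence of an obstruction of a given height is a semialgebraic statement. So a pruned obstruction exists over $\mathbb F$.

Let $B_v$ be the box containing $U_v$ with radii $\max\{-\frac12,\frac12\deg w_j(U_v)\}$. By (1), $B_v$ is a seed if $v$ is a leaf. Otherwise the children's labels block every arm at these radii, so the children's boxes generate $B_v$. Hence $B_{\rm root}$ is spanned and infeasible.

For the second claim, "cascade" will mean a finite cascade over $\mathbb F$ at $(cH,cH^{a-\mathbf 1})$ for some real $c>0$. Finitely many such cascades share a common $c$. We show by induction that every spanned box $B$ has two properties:

(i) $B$ contains finitely many cascades whose root labels block every arm $j$ at $r_j(B)$.

(ii) Every nonempty finite $S\subseteq B\cap\Theta$ is the root label of a cascade inside $B$.

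First, (i) implies (ii). Attach the cascades of (i) below a root labelled $S$. For small $c$, the maximum of $Hx_jw_j(U_{\rm root})$ over the set in (1), if that set is nonempty, has degree at most $0$. It is therefore bounded by a real number, and decreasing $c$ gives (1).

A seed satisfies (i) with no cascades. Suppose $B$ is generated by spanned boxes $B_i$ with sets $S_i$. Take the cascades given by (i) for each $B_i$, and those given by (ii) for each nonempty $S_i$. Together they give (i) for $B$.

If $a\in\mathcal O$, then (ii) yields an obstruction over $\mathbb F$. Evaluating the germs gives one at $(cH,cH^{a-\mathbf1})$ for all large $H$. The constant $c$ is absorbed by lowering $a$ by $\eta\mathbf 1$. ∎

**Proof of Lemma 7.** If $e=0$, then $Z$ is finite, so let $e\ge1$. Write $B=\prod_lB_l$, where the side $B_l$ has radius $s_l$. Every point of $B$ has transcendence degree at least $e$ over $F$, with equality on $Z$.

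*Step 1: one variable.* Let $E$ be a real closed subfield. If $\deg(y'-y)<\deg(y-c)$ for all $c\in E$, then $y'\equiv_Ey$. This is because the irreducible polynomials $Y-c$ and $(Y-c)^2+c'^2$ have the same sign and degree at both points. In particular, all points of a side that misses $E$ are equivalent over $E$.

*Step 2: choosing coordinates.* Let $z\in Z\cap B$, and fix a transcendence basis $t$ of $F(z)$ over $F$. For each set $I$ of $e$ coordinates, put $J_I=\det(\partial z_I/\partial t)$. Choose $I$ to maximize $\deg J_I-\sum_{i\in I}s_i$. Then $z_I$ is a transcendence basis, and Cramer's rule gives
$$\deg(\partial z_l/\partial z_i)\le s_l-s_i\qquad\text{for all }i\in I\text{ and all }l.\tag{6}$$
These derivatives lie in $F(z)$. So both properties hold at every point equivalent to $z$ over $F$.

*Step 3: moving one coordinate.* Fix $i\in I$, and let $E$ be the real closure of $F(z_{I\setminus\{i\}})$. We first show that $B_i$ misses $E$.

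Some side $B_l$ misses $E$, since otherwise $B$ would contain a point of transcendence degree less than $e$. Then $z_l\notin E$, so $z_i=h(z_l)$ for some $E$-semialgebraic function $h$, differentiable at $z_l$. By the chain rule and (6), $\deg h'(z_l)\ge s_i-s_l$.

Since $E$ is countable, saturation gives $\xi>0$ with $s_l<\deg\xi<\deg(z_l-c)$ for all $c\in E$. Apply Step 1 and Lemma 5(a) on $[z_l-\xi,z_l+\xi]$. On this interval $h$ is differentiable, $h'$ has constant sign and degree, and $h$ takes no value in $E$. By the mean value theorem, the numbers $h(z_l\pm\xi)-z_i$ have opposite signs and degree greater than $s_i$. By the intermediate value theorem, the image of the interval contains $B_i$. Hence $B_i$ misses $E$.

Now write $z=\varphi(z_i)$ with $\varphi$ semialgebraic over $E$. By Step 1 and Lemma 5(a), for every $y\in B_i$:

- $\varphi(y)\equiv_Fz$;
- $\varphi(y)$ has $i$-th coordinate $y$ and agrees with $z$ on $I\setminus\{i\}$;
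- $\varphi$ is differentiable at $y$, with $\deg\varphi_l'(y)\le s_l-s_i$ for all $l$.

The mean value theorem gives $\varphi(y)\in B$. So we can move coordinate $i$ anywhere in $B_i$, keeping the rest of $I$ fixed, without leaving $B$ or the class of $z$.

*Step 4: counting.* Fix $z^0\in B$. Apply Step 3 to each $i\in I$ in turn. This shows that every class meeting $Z\cap B$ contains a point of $Z$ that agrees with $z^0$ on some $I$, with $z^0_I$ algebraically independent over $F$. Since $\dim Z\le e$, only finitely many points of $Z$ lie over such a $z_I^0$. There are finitely many sets $I$, so there are finitely many classes. ∎

**Proof of the converse in Theorem 3.** Let $\mathcal E$ have the stated form. If $\mathcal E=[0,1]^K$, use zero costs. Otherwise, index the instances by
$$s\in\{\pm1\},\qquad \xi\in(0,1/4],\qquad b\in[0,1]^K\setminus\mathcal E.$$
Put $c_k=\xi^{2(1-b_k)}$ and $J=\{k:b_k<1\}$. The set $J$ is nonempty because $\mathbf1\in\mathcal E$.

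There are $2K$ arms $(k,s')$ and $2K+1$ agents. Every arm has the mean reward vector
$$\big(\tfrac12+s\xi,\ (\sqrt{c_k})_k,\ (\mathbb 1[k\in J])_k\big).$$
Put $f_k=0$, and let the costs $\ell_k$ be linear. Arm $(k,s)$ is free. If $k\in J$, arm $(k,-s)$ costs $c_k$ in regret $k$ and nothing in the others. If $k\notin J$, it costs $1$ in every regret. Rational linear inequalities in $b$ are monomial inequalities in $(\xi,c)$, so the problem is semialgebraic.

*Points of $\mathcal E$ are achievable.* Let $a\in\mathcal E$. We verify Lemma 3 with $\varepsilon_k=O(H^{a_k-1})$. A finite set $S$ has the same width $w$ for every arm, and corresponding entries of its instances differ by $O(\sqrt w)$.

If $s$ is constant on $S$, play a free arm. If $J$ is not constant, then $w=\Omega(1)$ and any policy passes.

Otherwise $\xi^2=O(w)$ on $S$. Pick one instance. Since $b\notin\mathcal E$, some $k$ has $b_k<a_k$. For this $k$ we have $k\in J$ and
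$$c_k\le\xi^{2(1-a_k)}\le H^{a_k}(\xi^2+1/H).$$
Every other instance in $S$ has $c_k'\le2c_k+O(w)$. So arm $(k,+1)$ passes.

*Other points are not.* Let $a\notin\mathcal E$. Put $b_k=a_k+2\eta$ when $a_k<1$, and $b_k=1$ otherwise. For small $\eta$, we have $b\notin\mathcal E$ and $J=\{k:a_k<1\}$. Take $\xi$ to be a small constant times $H^{-1/2}$, so that the two instances $s=\pm1$ have $Hw<1$.

Every policy gives some arm probability at least $1/(2K)$. So on one of the two instances it costs $\Omega(H^{b_k-1})$ in some regret $k\in J$. The pair is a one-node obstruction for $a+\eta\mathbf1$, and Corollary 1 completes the proof. ∎

## D Proof of Theorem 4

**Lower bound.** If all entries lie in $[1/2,1]$, every policy is fair. The classical bandit lower bound [4] then gives $a_1\ge1/2$.

Suppose $a_1+a_2+\max(a_1,a_2)<2$. Put
$$\varepsilon_k=H^{a_k-1},\quad \bar\varepsilon=\max_k\varepsilon_k,\quad \lambda=\frac{\varepsilon_1}{8\bar\varepsilon},\quad p=\frac{\varepsilon_2}{8\bar\varepsilon},\quad c=C_2.$$
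For $s\in[0,1]$, let $A^s$ be zero outside the upper left block
$$\begin{pmatrix}1&1-p-\lambda&0\\0&p&p(1+s)\end{pmatrix}.$$
The policy $(1-c,c,0,\dots,0)$ is fair for $A^0$. Hence
$$\ell_1(A^0,\pi)\ge\lambda(\pi_2-c)+(1-p)\pi_3,\qquad \ell_2(A^s,\pi)\ge p\big(c(1+s)-\pi_2-2\pi_3\big).$$
Add $\lambda/p=\varepsilon_1/\varepsilon_2$ times the second inequality to the first. Any plan common to $A^0$ and $A^s$, with $\pi=x+y$, then satisfies
$$\lambda cs+\pi_3/2\le2\varepsilon_1.$$
Taking $s=0$ gives $x_3\le4\varepsilon_1$ on $X(\{A^0\})$. Taking $s=24\bar\varepsilon/c$, which is at most $1$ for large $H$, gives $X(\{A^0,A^s\})=\emptyset$.

The two instances differ only on arm 3, where $w_3\le ps^2$. Moreover
$$4H\varepsilon_1ps^2=O(H\varepsilon_1\varepsilon_2\bar\varepsilon)\to0.$$
So the root $\{A^0,A^s\}$ with the single leaf $\{A^0\}$ is an obstruction. The same holds for $a+\eta\mathbf1$ with $\eta$ small, so $a\notin\mathcal E$.

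**Upper bound.** Let $a_1\ge1/2$, $R=H^{a_1}$ and $\varepsilon_1=R/H$. We verify Lemma 3, up to constant factors, for a finite set $S$.

If some $w_j\ge1/R$, play the uniform policy. It is fair, and $\ell_1\le n\le nmR\langle\pi,w\rangle$.

Otherwise any $A,A'\in S$ satisfy $|A_{ij}-A'_{ij}|=O(\sqrt{A_{ij}w_j}+w_j)$. Let $A'$ maximize OPT on $S$, and let $\pi'$ be its optimal fair policy. For every $A\in S$,
$$\ell_1(A,\pi')\le\sum_i(A_i'-A_i)\pi'=O\Big(\sum_j\pi'_j\sqrt{w_j}\Big)=O\big(H^{-1/2}(1+H\langle\pi',w\rangle)\big),$$
$$C_iA_i^\star-A_i\pi'\le O\big(\sqrt{A_i^\star/R}+1/R\big).$$
Let $\pi$ mix $\pi'$ with the uniform policy, which gets weight $\varepsilon_1/2$. Then $\ell_1(A,\pi)\le O(\varepsilon_1(1+H\langle\pi,w\rangle))$.

The uniform policy exceeds agent $i$'s guarantee by at least $(1/m-C_i)A_i^\star$. So her shortfall under $\pi$ is at most
$$O\big(\sqrt{A_i^\star/R}+1/R\big)-\Omega(\varepsilon_1A_i^\star)\le O\big(\min\{R^{-1/2},\ 1/(R\varepsilon_1)\}\big).$$
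By Lemma 3 and Corollary 1, $a_2=\min\{1-a_1/2,\ 2-2a_1\}$ is achievable. This is the boundary of the stated region. ∎
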